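# Construction of Concept Lattices from Meets and Joins of Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objects described by elements of a distributive lattice, such as the lattice of sets of labeled graphs, are considered. The descriptions are accessed only through meets, joins, and subsumption tests. The worst-case number of these operations that a bounded-error randomized algorithm needs to construct the concept lattice of $n$ objects with at most $N\ge n$ concepts is determined up to a factor polylogarithmic in $N$. For $N=n^s$ it is $Nn^{\varphi(s)}$, where $\varphi$ is an explicit piecewise linear, nonmonotone function with $\varphi(s)\le 1/(\lfloor s\rfloor+1)$. Thus, up to this factor, $\sqrt n$ operations per concept suffice, whereas order $n$ can be necessary without joins or without distributivity. For fixed $s$, the same exponent governs the number of lattices with at most $n^s$ elements and at most $n$ join-irreducible elements.

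## 1 Introduction

In [Kuznetsov 1999] objects are described by graphs with ordered labels, and concepts are generated by an operation $\sqcap$ on sets of graphs. That paper also defines an operation $\sqcup$ and remarks that the resulting lattice is distributive. Its algorithms use neither fact. For $n$ objects and $N$ concepts they perform $O(nN)$ meets and $O(n^2N)$ subsumption tests, which are the expensive steps. Later methods for arbitrary semilattices [Ganter 2001], [Borchmann 2011], and the incremental method of [Nourine 1999], also spend at least order $n$ operations per concept in the worst case.

In this paper we ask whether the join can help to compute a structure that is defined by meets alone. We show that it can, and we find by how much. A randomized algorithm is presented that performs $O(Nn^{\varphi(s)}\log^6N)$ operations of all three kinds, where $N=n^s\ge n$ and
$$\varphi(s)=\max\Bigl\{1-\frac{s}{k+1},\ \frac{s}{(k+1)(k+2)}\Bigr\},\qquad k=\lfloor s\rfloor .$$
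This is optimal up to a power of $\log N$ for all $n\le N\le 2^n$, already for descriptions that are graphs. The result concerns the number of operations. The remaining work of the algorithm is polynomial in $N$, but we do not claim that it is linear.

The lower bound comes from a counting theorem. The number of lattices with $N$ elements is known to be $2^{\Theta(N^{3/2})}$ [Klotz 1971], [Kleitman 1980]. We prove that, for fixed $s\ge1$, the logarithm of the number of lattices with at most $n^s$ elements and at most $n$ join-irreducibles is $n^{s+\varphi(s)+o(1)}$. The classical result is the case $s=1$, where it is more precise than ours. We know of no earlier determination of the exponent for $s>1$.

## 2 Concepts in a Distributive Lattice of Descriptions

We use the standard notions of formal concept analysis [Ganter 1999]. Logarithms are binary. A *closure system* on a set $G$ is a family of subsets that contains $G$ and is closed under intersection.

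**Definition 1.** Let $(D,\sqcap,\sqcup,\sqsubseteq)$ be a distributive lattice and $G=\{1,\dots,n\}$ a set of objects with *descriptions* $d_g\in D$, not necessarily distinct. For nonempty $A\subseteq G$ put
$$A'=\mathop{\sqcap}_{g\in A}d_g,\qquad A''=\{g\in G\mid A'\sqsubseteq d_g\}.$$
The sets $A''$, together with $\emptyset$, are the *extents*. They form a closure system $L$. The *intent* of a nonempty extent $A$ is $A'$.

An algorithm receives references to the $d_g$. An *operation* takes two references and returns a new reference to their meet or join, or the outcome of the test $\sqsubseteq$. There is no other access to $D$. The algorithm *constructs the concept lattice* if it outputs $L$, its Hasse diagram, and references to the intents.

By $Q(n,N)$ we denote the least $q$ such that some randomized algorithm, on every input with $|L|\le N$, constructs the concept lattice within $q$ operations with probability at least $2/3$. $\diamondsuit$

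In [Kuznetsov 1999] the elements of $D$ are antichains of graphs under subsumption. The operations $\sqcap$ and $\sqcup$ correspond to intersection and union of the down-sets that these antichains generate.

**Example 1.** Every closure system $\mathcal C$ on $G$ with $\emptyset\in\mathcal C$ arises from graphs. Take the members of $\mathcal C$ as pairwise incomparable labels. Describe $g$ by the edgeless graph that has one vertex labeled $C$ for each $C\in\mathcal C$ containing $g$. Then $A'$ consists of the edgeless graph with the labels $C\supseteq A$. Hence $A''$ is the least member of $\mathcal C$ containing $A$, and $L=\mathcal C$. $\diamondsuit$

A routine adversary argument shows that both the join and distributivity are needed to remove the factor $n$.

**Proposition 1.** *Fix an integer $t\ge1$, and let $n\ge t+2$ and $N=2+\sum_{i\le t}\binom ni$. If joins are forbidden, or if $D$ may be an arbitrary lattice, then $\frac13\binom n{t+1}=\Omega(nN)$ operations are necessary.*

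*Proof.* Let $\mathcal C_0$ consist of $G$ and all sets of size at most $t$. For $|T|=t+1$ let $\mathcal C_T=\mathcal C_0\cup\{T\}$. Take one of these families, ordered by reverse inclusion, as $D$, and put $d_g=\{g\}$.

With the same random choices, the runs on $\mathcal C_0$ and $\mathcal C_T$ coincide until a meet $A\sqcap B$ with $A\cup B=T$ is requested. With probability at least $1/3$ both runs succeed within $q$ operations, and then this request occurs among the first $q$ operations of the run on $\mathcal C_0$. One operation serves at most one $T$, so $q\ge\frac13\binom n{t+1}$. An algorithm without joins behaves in the same way on the graphs of Example 1. $\diamondsuit$

**Definition 2.** For $2\le n\le N\le2^n$ put $s=\log N/\log n$ and
$$\kappa=\max_{u=2,3,\dots}\ \min\bigl\{\,nN^{-1/u},\ N^{1/(u(u-1))}\bigr\}.\qquad\diamondsuit$$

The first term under the minimum increases with $u$ and the second decreases. The first is at most the second iff $u\le s+1$. So the maximum is attained at $u=\lfloor s\rfloor+1$ or $u=\lfloor s\rfloor+2$, and $\kappa=n^{\varphi(s)}$. In particular, $1\le\kappa\le n^{1/(\lfloor s\rfloor+1)}\le\sqrt n$. The first break points of $\varphi$ are as follows.

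| $s$ | 1 | 3/2 | 2 | 12/5 | 3 | 10/3 | 4 |
|---|---|---|---|---|---|---|---|
| $\varphi(s)$ | 1/2 | 1/4 | 1/3 | 1/5 | 1/4 | 1/6 | 1/5 |

Below, $n$, $N$, $s$, and $\kappa$ are as in Definition 2, and implied constants are absolute.

## 3 The Number of Concept Lattices

Both of our upper bounds rest on the following lemma. We use the inequality of [Loomis 1949]: if $u\ge2$, $F$ is a finite set of $u$-tuples, and $F_i$ is obtained from $F$ by deleting coordinate $i$, then $|F|^{u-1}\le|F_1|\cdots|F_u|$.

**Lemma 1.** *Let $S_1,\dots,S_b$, $b\le N$, be subsets of an $n$-element set. Suppose that at most $N$ sets are contained in two or more of the $S_i$. Then $\sum_i|S_i|\le4r\kappa N$, where $r=\lfloor\log N\rfloor+1$.*

*Proof.* Let $\Delta$ consist of $\emptyset$ and the sets contained in two or more of the $S_i$. It is closed under taking subsets and has at most $N$ members, so it contains no set of size $r$. Call a set *critical* if it is not in $\Delta$ but all its proper subsets are. A critical set lies in at most one $S_i$.

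Let $K_u$ be the number of critical sets of size $u$. We have $K_1\le n\le N\kappa$. For $u\ge2$ write the critical sets as increasing tuples. Deleting a coordinate gives a member of $\Delta$, so $K_u^{u-1}\le N^u$. Also $K_u\le n^u$. Therefore
$$K_u\le N\min\{n^u/N,\ N^{1/(u-1)}\}\le N\kappa^u .$$

Put $x=2r\kappa$. Suppose that $c=|S_i|\ge x$, and let $K_{iu}$ count the critical sets of size $u$ in $S_i$. A uniformly random $r$-element subset of $S_i$ always contains a critical set. It contains a given $u$-element subset with probability at most $(r/c)^u$. Hence
$$1\le\sum_{u\ge1}K_{iu}\Bigl(\frac rc\Bigr)^u\le\frac xc\sum_{u\ge1}K_{iu}(2\kappa)^{-u}.$$
The sets of size at least $x$ thus have total size at most $x\sum_uK_u(2\kappa)^{-u}\le xN$. The other sets also contribute at most $xN$. $\diamondsuit$

The upper bound in the next theorem describes each closed set by a subset from which it can be recovered using smaller closed sets. For flats of matroids this idea appears in [Pendavingh 2017], which builds on the erections of Crapo and Knuth. The lower bound uses the familiar packing by graphs of polynomials [Kautz 1964].

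**Theorem 1.** *The number of closure systems on $G$ with at most $N$ members is at most $2^{O(\kappa N\log N\log n)}$. If $\kappa\ge16(s+2)$, then at least $2^{\kappa N/80}$ of these systems contain $\emptyset$.*

*Proof. Upper bound.* Fix a closure system, and write $T''$ for its least member containing $T$. Give each $T\subseteq G$ the weight $\sum_{g\in T}2^g$. Distinct sets have distinct weights.

For a member $A$, call $X\subseteq A$ *saturated* if $T''\subseteq X$ whenever $T\subseteq X$ and $T''\ne A$. Let $S_A$ be the lightest subset of $A$ whose least saturated superset is $A$.

List the members by nondecreasing size, and record $|A|$ and $S_A$ for each. This record determines the system. Indeed, when $A$ is reached, all members with fewer than $|A|$ elements are known. A set $T\subseteq A$ satisfies $T''\ne A$ iff it lies in one of them, and then $T''$ is the least of those containing $T$. So $A$ can be obtained by saturating $S_A$.

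Let $T\subseteq S_A\cap S_B$ with $A\ne B$. Then $T''\subseteq A\cap B$, so we may assume that $T''\ne A$. If some $T_1$ lighter than $T$ had $T_1''=T''$, then $(S_A\setminus T)\cup T_1$ would be lighter than $S_A$ and would still saturate to $A$. Hence $T$ is the lightest set with closure $T''$, and there are at most $N$ such sets $T$. By Lemma 1 the record takes $O(\kappa N\log N\log n)$ bits.

*Lower bound.* Let $u\le s+2$ attain the maximum in Definition 2. Put $h=\lfloor\kappa/8\rfloor\ge2u$, and choose a prime $p$ with $N^{1/u}\le p\le2N^{1/u}$. Then $h\le p$ and
$$hp\le\tfrac14\kappa N^{1/u}\le\tfrac14\min\{n,\ N^{1/(u-1)}\}.$$
Take $H\subseteq\mathbb F_p$ with $|H|=h$, and identify $V=H\times\mathbb F_p$ with a proper subset of $G$. Fix $\lfloor N/4\rfloor\le p^u$ polynomials of degree less than $u$. Their graphs over $H$ are $h$-element subsets of $V$, and any two of them share fewer than $u$ points.

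From each graph choose a subset with at least $u$ points. This can be done in at least $2^{h-1}$ ways. Add $G$ and all subsets of $V$ with fewer than $u$ points. The number of the latter is at most $2(hp)^{u-1}\le N/2$. We obtain a closure system that contains $\emptyset$ and has at most $N$ members.

A chosen subset determines its polynomial, so different choices give different systems. Finally, $\kappa\ge48$ and $N\ge\kappa^2$ give $(h-1)\lfloor N/4\rfloor\ge(\kappa/16)(N/5)$. $\diamondsuit$

**Corollary 1.** *For fixed real $s\ge1$ and $n\to\infty$, the logarithm of the number of nonisomorphic lattices with at most $n^s$ elements and at most $n$ join-irreducibles is $n^{s+\varphi(s)+o(1)}$.*

*Proof.* Put $N=\lfloor n^s\rfloor$. Up to isomorphism, these lattices are the closure systems counted in Theorem 1. A closure system is determined by its abstract lattice and the map $g\mapsto\{g\}''$. So each isomorphism type occurs at most $N^n$ times. Since $\varphi$ is continuous and positive, $\kappa=n^{\varphi(s)+o(1)}$ and $n\log N=o(\kappa N)$, and the condition of Theorem 1 holds for large $n$. $\diamondsuit$

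## 4 Prediction of Incidences

The encoding above presupposes that the lattice is known. An algorithm needs a way to guess the part that it has not yet seen. In this section we work with an ordinary binary context $K=(H,M,I)$, and primes denote its derivation operators.

**Definition 3.** Let $g\in H$ and $m\in M$, and let $K^-$ be obtained from $K$ by deleting $g$ and $m$. The pair $(g,m)$ is *predicted* if $K^-$ has a concept $(A,B)$ such that all objects of $A$ have $m$, and $g$ has all attributes of $B$. The pair is a *mistake* of $K$ if it is predicted and not in $I$, or is in $I$ and not predicted. $\diamondsuit$

The prediction does not depend on whether $(g,m)\in I$.

**Example 2.** Let objects $1,2,3,4$ have the attribute sets $\{a,b,c\}$, $\{a,b,d\}$, $\{a,e\}$, and $\{a,c,f\}$. The pair $(4,a)$ is correctly predicted by the concept $(\{1,2,3\},\emptyset)$. The pair $(4,b)$ is predicted by $(\{1\},\{a,c\})$ and is a mistake. $\diamondsuit$

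**Lemma 2.** *A context with at most $n$ objects, at most $N$ attributes, and at most $N$ concepts has $O(\kappa N\log^2N)$ mistakes.*

*Proof.* Call an element $g$ of an extent $A$ *extreme* in $A$ if $A\setminus\{g\}$ is an extent. Deleting any set of extreme elements from $A$ gives an extent, so $A$ has at most $\log N$ extreme elements. The same definition and bound apply to intents.

Suppose first that $(g,m)\notin I$ is predicted by $(A,B)$. Then $(A,B\cup\{m\})$ and $(A\cup\{g\},B)$ are concepts of $K$. Thus $g$ is extreme in $A\cup\{g\}$. Moreover, this extent and $g$ determine $m$, which is the only element of $A'\setminus(A\cup\{g\})'$. There are at most $N\log N$ such mistakes.

Now suppose that $(g,m)\in I$ is not predicted. We claim:

$(*)$ if $(A,B)$ is a concept of $K$ with $g\in A$ and $m\in B$, then $g$ is extreme in $A$ or $m$ is extreme in $B$.

Otherwise $(A\setminus\{g\})'=B$ and $(B\setminus\{m\})'=A$. Then $(A\setminus\{g\},B\setminus\{m\})$ is a concept of $K^-$ that predicts $(g,m)$, a contradiction.

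There are at most $N\log N$ pairs in which $g$ is extreme in $m'$. For each remaining pair choose a minimal extent $A\subseteq m'$ that contains $g$ as a nonextreme element. By $(*)$, $m$ is extreme in $A'$. By minimality, $g$ belongs to
$$P_A=\{x\in A\mid x\text{ is extreme in every extent }C\text{ with }x\in C\subsetneq A\}.$$
So the number of remaining pairs is at most $\log N\cdot\sum_A|P_A|$.

Let $T\subseteq P_A\cap P_C$ for distinct extents $A$ and $C$. Then $T''$ is a proper subset of one of them, so every element of $T$ is extreme in $T''$. Conversely, every extreme element $x$ of $T''$ lies in $T$, since otherwise the extent $T''\setminus\{x\}$ would contain $T$. Thus $T$ is exactly the set of extreme elements of $T''$, and there are at most $N$ such sets $T$. Lemma 1 gives $\sum_A|P_A|=O(\kappa N\log N)$. $\diamondsuit$

We pass to sequential prediction by the permutation argument of [Haussler 1994], applied to rows and columns at once. Mistake bounds for binary matrices in terms of a different parameter, margin complexity, are given in [Herbster 2016].

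**Lemma 3.** *Let the context be as in Lemma 2. Put its attributes $m_1,m_2,\dots$ and its objects $g_1,g_2,\dots$ in independent uniformly random orders. Let $K_{ij}$ be the subcontext on the first $i$ attributes and the first $j$ objects. The expected number of pairs $(i,j)$ such that $(g_j,m_i)$ is a mistake of $K_{ij}$ is $O(\kappa N\log^4N)$.*

*Proof.* Deleting objects or attributes does not increase the number of concepts, so Lemma 2 applies to $K_{ij}$. Given the sets of its objects and attributes, $(g_j,m_i)$ is uniformly distributed over its $ij$ pairs. It is therefore a mistake with probability $O(\kappa N\log^2N)/(ij)$. Sum over $i\le N$ and $j\le n$. $\diamondsuit$

## 5 Algorithms and Complexity

We return to Definition 1 and assume that $|L|\le N$. The algorithms are not given $N$.

By Birkhoff's representation theorem, the finite sublattice generated by the $d_g$ can be identified with a lattice of subsets of a finite set $M$, under intersection and union. Add to $M$ a point that lies in every $d_g$ and a point that lies in none. Then identify points that lie in the same descriptions. These changes do not affect the outcome of any test.

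We obtain a context $(G,M,I)$ with $g'=d_g$, whose extents are exactly the members of $L$. Distinct attributes have distinct extents, so $|M|\le N$. The constants $0=\emptyset$ and $1=M$ lie strictly below and strictly above all generated elements, so operations with them can be simulated for free. This context is hidden, and our aim is to recover it. We use three devices.

*Counting.* For $S\subseteq G$ put
$$\theta(S,t)=\{m\in M : |m'\cap S|\ge t\}.$$
Apply the sorting network of [Batcher 1968], which has $O(|S|\log^2n)$ comparators, to the descriptions $d_g$, $g\in S$. Let each comparator replace $X,Y$ by $X\sqcap Y,\ X\sqcup Y$. For every attribute $m$ the network sorts the bits that indicate whether $m\in d_g$. Its outputs are therefore the elements $\theta(S,t)$, $1\le t\le|S|$. The other values of $\theta$ are $0$ and $1$.

*Cells.* A *cell* is a pair $(X,Y)$ that stands for $X\setminus Y$. It is nonempty iff $X\not\sqsubseteq Y$. An element $Z$ splits it into the cells $(X\sqcap Z,Y)$ and $(X,Y\sqcup Z)$. If the cell is $\{m\}$, then $m\in Z$ iff $X\sqcap Z\not\sqsubseteq Y$. So, once the $\theta(S,t)$ are available, four operations decide whether $|m'\cap S|$ equals a given number.

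*Fingerprints.* If $A\ne C$ and $R$ is a uniformly random subset of $G$, then $|A\cap R|=|C\cap R|$ with probability at most $1/2$. To see this, fix $R$ outside one element of the symmetric difference of $A$ and $C$.

The first algorithm isolates the hidden attributes.

**Algorithm 1.**

**Step 0.** Put $\ell:=8$.

**Step 1.** Choose independent uniformly random sets $R_1,\dots,R_\ell\subseteq G$, and compute all $\theta(R_a,t)$.

**Step 2.** Starting from the cell $(1,0)$, split $M$ according to the vector $(|m'\cap R_1|,\dots,|m'\cap R_\ell|)$. Determine the coordinates in turn by binary search with the elements $\theta(R_a,t)$. Discard empty cells as soon as they appear.

**Step 3.** If there are fewer than $2^{\ell/4}$ cells, output them. Otherwise double $\ell$ and return to Step 1. $\diamondsuit$

**Lemma 4.** *Algorithm 1 performs $O(N\log^3N)$ operations. With probability at least $9/10$, its output is the partition of $M$ into singletons.*

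*Proof.* The algorithm stops at the latest when $2^{\ell/4}>|M|$, so $\ell=O(\log N)$ throughout. The splitting tree has depth $O(\ell\log n)$ and at most $|M|$ nonempty cells on each level. A round thus costs $O(\ell n\log^2n+\ell N\log n)$ operations, which gives the first assertion.

For each $\ell$ fix a set of $\min\{|M|,2^{\ell/4}\}$ attributes. With probability at least $1-2^{\ell/2}2^{-\ell}$ they receive distinct vectors. If they do and the algorithm stops in this round, then the fixed set is all of $M$. The sum of $2^{-\ell/2}$ over $\ell=8,16,32,\dots$ is less than $1/10$. $\diamondsuit$

The second algorithm guesses each attribute extent by Definition 3, and spends operations only on locating the errors. Finding the first difference between two strings by fingerprints and binary search is a standard device of communication complexity (see [Nisan 1993]).

**Algorithm 2.**

**Step 0.** Run Algorithm 1. Put the resulting cells $m_1,\dots,m_\mu$ and the objects $g_1,\dots,g_n$ in independent uniformly random orders. Halve the ordered list of objects recursively, down to single objects. Call the resulting intervals, including $G$, *blocks*.

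**Step 1.** Put $\ell:=\lceil\log(20\mu n^2)\rceil$. Choose new independent uniformly random sets $R_1,\dots,R_\ell\subseteq G$, and compute all $\theta(J\cap R_a,t)$ for all blocks $J$. To *compare* $m_i$ with a set $C$ on $J$ means to check whether
$$|m_i'\cap J\cap R_a|=|C\cap J\cap R_a|\quad\text{for all }a.$$
Put $i:=1$, $p:=0$, and $C:=\emptyset$.

**Step 2.** Keep $C$ unchanged on $g_1,\dots,g_p$. For $j=p+1,\dots,n$ in turn, let $g_j$ belong to $C$ iff $(g_j,m_i)$ is predicted in $K_{ij}$. Here the recorded sets are used for $m_1',\dots,m_{i-1}'$, and $C$ is used for $m_i'$.

**Step 3.** Compare $m_i$ with $C$ on $G$. If no difference is found, record $C$ as $m_i'$ and go to Step 4. Otherwise descend through the blocks to a single object $g_j$. At each block take the left half if the comparison on that half finds a difference, and the right half otherwise. Reverse the membership of $g_j$ in $C$, put $p:=j$, and return to Step 2.

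**Step 4.** If $i<\mu$, put $i:=i+1$, $p:=0$, $C:=\emptyset$, and return to Step 2.

**Step 5.** Compute $L$ and its Hasse diagram from the recorded context. Process the nonempty extents $A$ by increasing size. For each, take a maximal extent $B\subsetneq A$ and an object $g\in A\setminus B$, and compute $A'=B'\sqcap d_g$, where $\emptyset'=1$. $\diamondsuit$

**Theorem 2.** *If $|L|\le N$, then, with probability at least $2/3$, Algorithm 2 constructs the concept lattice using $O(\kappa N\log^6N)$ operations and additional time polynomial in $N$.*

*Proof.* Condition on the success of Algorithm 1, so that $\mu=|M|$. Consider the *ideal run*, in which each comparison is replaced by the exact test $m_i'\cap J=C\cap J$. This run depends only on the two orders chosen in Step 0.

In the ideal run $C$ always agrees with $m_i'$ on the first $p$ objects, and the descent in Step 3 finds the first object $g_j$ on which they differ. So $j>p$. All entries used to predict $(g_j,m_i)$ were correct, and hence this pair is a mistake of $K_{ij}$. No pair is found twice. Thus all attribute extents are recorded correctly, and Step 3 is executed at most $\mu+W$ times, where $W$ is the quantity in Lemma 3. By Markov's inequality, $W=O(\kappa N\log^4N)$ with probability at least $9/10$.

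The ideal run makes at most $\mu(n+1)(1+\lceil\log n\rceil)\le2\mu n^2$ comparisons. Their arguments are independent of the sets chosen in Step 1. Each of these comparisons is therefore answered incorrectly by the fingerprints with probability at most $2^{-\ell}$. So the actual run coincides with the ideal one with probability at least $9/10$. The three failure probabilities add up to less than $1/3$.

We now count operations in a successful run. Here $\ell=O(\log N)$.

- Step 0 takes $O(N\log^3N)$ operations.
- The blocks form $O(\log n)$ levels of disjoint intervals, so Step 1 takes $O(\ell n\log^3n)$ operations.
- One execution of Step 3 takes $O(\ell\log n)$ operations, which gives $O(\kappa N\log^6N)$ in total.
- Step 5 takes at most $N$ meets. They give the correct intents, because $(B\cup\{g\})''=A$.

The predictions and the diagram require no operations. They are computed from the concepts of explicitly known subcontexts of $(G,M,I)$. Each such subcontext has at most $N$ objects, attributes, and concepts, so this work is polynomial in $N$. $\diamondsuit$

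**Theorem 3.** *For all sufficiently large $n$ and all $n\le N\le2^n$, we have $Q(n,N)=\Omega(\kappa N/\log N)$. If $\kappa\ge16(s+2)$, then $Q(n,N)\ge\kappa N/80-1$. Both bounds hold even if every object is described by a single labeled graph.*

*Proof.* Let an algorithm succeed within $q$ operations with probability at least $2/3$ on every input.

Suppose that $\kappa\ge16(s+2)$. Theorem 1 and Example 1 give at least $2^{\kappa N/80}$ inputs with different families of extents. Fix the random choices so that the algorithm succeeds within $q$ operations on at least two thirds of them. Its output is now determined by the outcomes of at most $q$ binary tests. Hence $2^q\ge\frac23\,2^{\kappa N/80}$.

Suppose that $\kappa<16(s+2)$, so that $\kappa=O(\log N)$. Since $\varphi\ge1/4$ on $[1,2]$ and $n$ is large, we have $N>n^2$. Apply Example 1 to the closure system that consists of $G$ and the $N-1$ smallest subsets of $G$, with ties broken arbitrarily. It has $N-1$ distinct intents, and at most $n$ of them are given as input. Each of the others must be produced by an operation. Thus $q\ge N-1-n\ge N/2=\Omega(\kappa N/\log N)$. $\diamondsuit$

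**Corollary 2.** *For fixed real $s\ge1$ and $n\to\infty$,*
$$Q(n,\lfloor n^s\rfloor)=n^{s+\varphi(s)+o(1)}.$$

For instance, up to logarithmic factors, the optimal number of operations per concept is $n^{1/2}$ for $N=n$, falls to $n^{1/4}$ for $N=n^{3/2}$, and rises again to $n^{1/3}$ for $N=n^2$. If $\log N\ge\log^2n$, then $\kappa\le n^{1/s}\le2$, and $O(\log^6N)$ operations per concept suffice.

## 6 Conclusion

We determined, up to a power of $\log N$, the number of meets, joins, and subsumption tests needed to construct a concept lattice from descriptions in a distributive lattice. The join plays no part in the definition of a concept. Nevertheless, it reduces the cost from order $n$ per concept to $n^{\varphi(s)}\le\sqrt n$, up to the same factor. For fixed $s$, the total cost is essentially the number of bits needed to specify the answer.

The result has three limitations. First, the logarithmic factors cancel the gain when $N$ is exponential in $n$. Second, joins can produce sets of graphs much larger than any intent, so fewer operations need not mean less time for unrestricted graphs. Third, the algorithm is randomized and may err. We do not know whether the same number of operations can be attained deterministically, or with additional time linear in $N$ and polynomial in $n$.
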